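# Finite Satisfiability of PDL with Simple-Cycle Loops Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Propositional Dynamic Logic with loops, $\mathrm{loop}(\pi)$ holds at a world that starts a closed walk matching $\pi$. Bednarczyk and Swoboda recently proved that finite satisfiability is ExpTime-complete when every negated non-atomic loop is of the form $\mathrm{loop}(\pi^+)$. We show that their theorem fails if loops are read as *simple cycles*. Under this reading, with $\neg\mathrm{loop}((r^k)^+)$ as the only negated loop, finite satisfiability is ExpTime-complete for $k=1$ and undecidable for every fixed $k\ge2$, even with one action and no converse. The proof also applies to the usual reading: it is undecidable whether a formula with only positive loops has a finite model with no simple directed cycle of even length.

Two nearby problems remain decidable under the simple-cycle reading. Satisfiability over arbitrary models is ExpTime-complete for the whole logic, and finite satisfiability is decidable in the absence of both converse and positive loops. The main step of the lower bound uses finiteness and the missing cycle lengths to isolate a world that acts as a nominal.

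## 1 Introduction

**PDL with loops.** Propositional Dynamic Logic (PDL) [7] is the modal logic whose modalities are indexed by regular expressions. Danecki [4] added the operator $\mathrm{loop}(\pi)$, which lets a formula require or forbid a return to the current world. Satisfiability remains ExpTime-complete, also for the logic LCPDL that includes converse [4, 10]. Its models can be unravelled into *cacti*: trees in which some edge-disjoint downward paths are closed into cycles.

**Finite-model reasoning.** Cacti obtained in this way are usually infinite. Bednarczyk and Swoboda [2] studied the fragment $\mathrm{LCPDL}_+$, where negated loops are atomic or of the form $\mathrm{loop}(\pi^+)$. They found an $\omega$-regular condition under which a regular cactus folds into a finite model, and deduced that finite satisfiability is ExpTime-complete.

Their argument repeats a forbidden closed walk indefinitely, so it depends on loops being walks. In particular, $\neg\mathrm{loop}((r\circ r)^+)$ forbids all $r$-cycles, because an odd cycle can be traversed twice. If loops are read as *simple* cycles, this formula forbids just the even ones. The restriction to simple paths and cycles is long established in graph databases [13], and is available in the query language GQL [5].

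**Related work.** We know of no earlier study of finite satisfiability under this reading. The closest results are the following.

- *Undecidability from determinism.* Loops or intersection make PDL undecidable over deterministic actions [9, 15]. In that setting satisfiability over arbitrary models is undecidable as well.
- *Undecidability from injectivity.* Figueira and Romero [6] showed that containment of conjunctive regular path queries is undecidable when each atom must match a simple path or cycle. They encode a correspondence problem, as we do. Their forbidden patterns depend on the instance, and the variables of a query supply named vertices.
- *Required simple cycles.* Fontaine et al. [8, Prop. 2] observed that existential cycle quantifiers in Cycle-CTL\* can be witnessed by simple cycles after unwinding.
- *Forbidden walks.* Finite entailment of unions of conjunctive regular path queries over $\mathcal{ALC}$ is decidable under the walk reading [11].
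- *Even cycles.* Digraphs without even cycles are tied to Pólya's permanent problem, and can be recognised in polynomial time [12, 17]. Our parity arguments with cycles traversable in both directions are in the spirit of Seymour and Thomassen [18].

**Our motivation.** Cactus models survive the passage to simple cycles (Theorem 6.1). One might therefore hope to extend the theorem of [2] by refining its folding condition. We show that this is impossible already for the program $(r\circ r)^+$.

**Our results.** Formulae are in negation normal form, and $r^k$ is the $k$-fold composition of the action $r$.

> **Theorem (Main result).** Fix $k\ge1$ and read loops as simple cycles. For LCPDL-formulae in which every negated loop is $\neg\mathrm{loop}((r^k)^+)$, finite satisfiability is ExpTime-complete if $k=1$, and $\Sigma^0_1$-complete, hence undecidable, if $k\ge2$. Undecidability holds without converse, with $r$ as the only action, and with one occurrence of the negated loop.

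All these formulae belong to $\mathrm{LCPDL}_+$. The lower bound needs finiteness, since satisfiability over arbitrary models stays in ExpTime (Theorem 6.1). Without converse it also needs cycles to be both required and forbidden (Propositions 6.2 and 6.3). We make no claim about finite satisfiability of full LCPDL under the walk reading, the problem left open in [2].

The difficulty is that the logic has no nominals or functional actions, and our only negated loop does not inspect labels. Two demands may thus be met in unrelated parts of a model. Section 3 describes the intended models, which are rings with non-crossing families of chords. Section 4 finds, in an arbitrary finite model, a region whose rings all pass through one world. Section 5 extracts a solution of an undecidable matching problem from that region. The remaining proofs are in the appendix.

## 2 Preliminaries

**Syntax.** We follow [2]. *Programs* are regular expressions over actions $e$, converses $\bar e$, and tests $P?$ and $\top?$, where $P$ is a proposition. *Formulae* are given by
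$$\varphi::=P\mid\neg P\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid[\pi]\varphi\mid\mathrm{loop}(\pi)\mid\neg\mathrm{loop}(\pi).$$
An unnegated occurrence of a loop is *positive*.

**Two semantics.** Modalities have their usual meaning in Kripke structures. A walk consists of tests and *moves*, the latter following an action or its converse. A closed walk is *simple* if its moves start in pairwise distinct worlds. Under the *walk semantics*, $\mathrm{loop}(\pi)$ holds at $x$ if some closed walk from $x$ matches $\pi$. The *simple semantics* additionally requires that walk to be simple.

**Fact 2.1.** Under the walk semantics:

(a) satisfiability of LCPDL is in ExpTime, also when programs are given as nondeterministic automata [4, 10], [2, Lem. 3.3, Rem. 3.4];

(b) finite satisfiability of $\mathrm{LCPDL}_+$ is in ExpTime [2, Thm. 3.9].

Both problems are ExpTime-hard already without loops [7].

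**Digraphs.** A structure with the single action $r$ is a labelled digraph. *Paths* and *cycles* are directed and simple, and a cycle has at least one edge. A digraph is *$k$-free* if it has no cycle of length divisible by $k$.

**Matches.** Let $A=A_0\sqcup A_1$ be an alphabet whose letters have *colours* 0 and 1. We write $u|_c$ for the subsequence of a word $u$ formed by its letters of colour $c$.

An *instance* is a pair of prefix-closed regular languages $L_S,L_T\subseteq A^*$, each containing a non-empty word. We require that, for $u\in L_S\cup L_T$ and either colour $c$, adjacent letters of $u|_c$ differ. A *match* is a pair of non-empty words $u\in L_S$ and $v\in L_T$ with $u|_0=v|_0$ and $u|_1=v|_1$.

**Lemma 2.2.** Deciding whether an instance has a match is $\Sigma^0_1$-hard.

The reduction from tag systems is in Appendix A.

> **Proviso.** In Sections 3–5 we fix an instance $(L_S,L_T)$ and an integer $k\ge2$. Congruences are modulo $k$ unless stated otherwise.

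## 3 Layouts: Encoding Matches by Chords

For $k=2$, the intended model is built from rings of directed triangles. Two words are written along a ring, starting at its middle and running in opposite directions. Chords join corresponding letters. Two chords of different colours may cross, whereas two crossing chords of one colour create an even cycle.

**Definition 3.1 (Layout).** A *layout* consists of positions $0,\dots,N$, where $N\equiv2\pmod{2k}$, and an even *middle* position $M$ with $0<M<N$. Positions up to $M$ form *side $S$*, and the others form *side $T$*. Some positions carry a letter, subject to three conditions.

- Positions $0,1,M,M+1,N-1,N$ carry no letter.
- The letters from $M$ down to $0$ form a non-empty word of $L_S$. Those from $M+1$ up to $N$ form a non-empty word of $L_T$.
- Modulo $2k$, the position of a letter of colour $c$ is $c$ on side $S$ and $1-c$ on side $T$.

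Position $i$ has a *parity* $\mathrm{par}(i)\in\{0,1\}$ and an *offset* in $\mathbb Z_k$:
$$\Phi(i)=\begin{cases}\mathrm{par}(i)-i&\text{on side }S,\\ \mathrm{par}(i)-i+1&\text{on side }T.\end{cases}$$
Thus $\Phi(0)=0$ and $\Phi(N)=-1$. Lettered positions have offset 0 on side $S$ and offset 1 on side $T$.

**Types.** Annotate each position with its letter, its side, its residue modulo $2k$, and which of $0,1,M,M+1,N-1,N$ it is, if any. The annotated layouts form a regular language. From the transitions of a trim automaton for it, we compute a finite set of *types* and a relation $\lhd$ with these properties:

- each type determines an annotation, and hence a parity and an offset;
- for two types $\vdash$ and $\dashv$, the sequences ${\vdash}=t_0\lhd\dots\lhd t_N={\dashv}$ describe exactly the layouts;
- every type occurs in such a sequence.

Types other than $\vdash$ and $\dashv$ are *inner*. Types of positions $1$ and $N-1$ are *first* and *last*, respectively, and both kinds are called *terminal*. Each pair $t\lhd t'$ is assigned two lengths.

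| Position of $t$ | Forward length | Backward length |
|---|---|---|
| the middle | $1$ | $k$ |
| even, not the middle | $k$ | $1$ |
| odd | $2k-2$ | $1$ |

**Labels.** The labels are the inner types, a label *hub* standing for both $\vdash$ and $\dashv$, a label *relay*, and auxiliary labels. For each pair $t\lhd t'$ and each of the two directions there are $\ell-1$ private auxiliary labels, where $\ell$ is the assigned length. We take $k^2$ *copies* of this set of labels, indexed by $\mathbb Z_{k^2}$, and use them as propositions. Hubs and worlds of inner type are *main* worlds.

**Definition 3.2 (Links and chords).** The following notions refer to worlds of a single copy.

- For $t\lhd t'$, a *forward step* is a walk from a $t$-world to a $t'$-world whose intermediate worlds carry the forward auxiliary labels of the pair, in order. A *backward step* from a $t'$-world to a $t$-world is defined likewise.
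- A *link* from $x$ to $y$ is a forward step from $x$ to $y$ together with a backward step from $y$ to $x$. A link containing a hub is a *gate*.
- A *chord* is an edge from a lettered world of side $S$ to a world of side $T$ with the same letter.
- An *exit* is a hub, a terminal world, or an auxiliary world of a pair involving $\vdash$ or $\dashv$.

The labels on a link are distinct, so a link is a cycle. Its length is $k+1$ or $2k-1$. All worlds of a gate are exits, and the two ends of a chord have opposite parities.

**The formula.** The formula $\varphi$ says that the initial world is a hub of copy 0. Under $[r^*]$, it says that each world has exactly one label and satisfies the following.

- **(F1)** $\neg\mathrm{loop}((r^k)^+)$.
- **(F2)** A main world has a link to some world and a link from some world.
- **(F3)** A lettered world is an end of a chord that lies on a cycle of its copy avoiding hubs and relays.
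- **(F4)** An exit of copy $n$ satisfies $\langle(r\circ\mathit{relay}_n?)^*\circ r\rangle\,\mathit{hub}_{n+1}$.

Each demand in (F2) is a disjunction of star-free positive loops. To express (F3), write $X?$ for the union of the tests of the labels in a set $X$. Let $X$ contain the labels of the copy with the same letter on the opposite side, and let $Z$ contain all its labels except hub and relay. We use
$$\mathrm{loop}(r\circ X?\circ(r\circ Z?)^+)\ \text{ on side }S,\qquad \mathrm{loop}((r\circ Z?)^+\circ X?\circ r)\ \text{ on side }T.$$
Thus $\varphi$ is computable, has no converse, and has (F1) as its only negated loop.

**Costs.** Forward steps and chords have *cost* 0. A backward step from $x$ to $y$ has cost $\mathrm{par}(x)-\mathrm{par}(y)$. Costs add along walks, so the same expression gives the cost of consecutive backward steps leading from $x$ to $y$. By the table, every step or chord from $x$ to $y$ satisfies
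$$\text{length}\equiv\text{cost}+\Phi(y)-\Phi(x).\tag{1}$$
Here a hub has parity 0, and has offset $0$ in the role of $\vdash$ and $-1$ in the role of $\dashv$. We record two consequences.

- **(C1)** Consider a cycle of steps and chords that avoids hubs, or enters and leaves its only hub in the same role. Its length is congruent to its cost.
- **(C2)** A step from a hub to a terminal world $x$ has length congruent to $\Phi(x)$, whether it is forward or backward.

**Lemma 3.3 (Completeness).** If the instance has a match, then $\varphi$ has a finite model under the simple semantics.

*Proof.* Let $(u,v)$ be a match. Choose a layout spelling $u$ and $v$, and a sequence of types describing it. Build a digraph $B$ with main worlds $w_0,\dots,w_N$ of these types, where $w_0=w_N=h$ is a hub. Join consecutive worlds by links with private auxiliary worlds. For each colour $c$ and each index $i$, add a chord from the $i$-th letter of $u|_c$ to the $i$-th letter of $v|_c$. Chords of one colour are nested.

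*Paths between $w_1$ and $w_{N-1}$ that avoid $h$ have cost 0.* In $B-h$, the only way from side $T$ to side $S$ is the backward middle step. Hence a path from $w_{N-1}$ to $w_1$ consists of backward steps, and costs 0. A path from $w_1$ to $w_{N-1}$ that avoids the backward middle step uses only forward steps and at most one chord, and also costs 0.

Any other path from $w_1$ to $w_{N-1}$ goes forward to some $w_i$, takes a chord to $w_j$, goes backward to $w_{i'}$, takes a chord to $w_{j'}$, and continues forward. Here $i<i'<j<j'$. These chords cross, so their colours differ. Therefore $\mathrm{par}(j)=\mathrm{par}(i')$, and the cost is 0.

*Lengths of paths to exits.* By (1) and (C2), every path from $h$ to $x\in\{w_1,w_{N-1}\}$ has length congruent to $\Phi(x)$. An auxiliary exit can be reached only along its own step, which starts in $h$, $w_1$ or $w_{N-1}$. So, for every exit $x$, all paths from $h$ to $x$ have the same length $\lambda(x)$ modulo $k$.

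*The digraph $B$ is $k$-free.* A cycle through $h$ is a path to $w_1$ or $w_{N-1}$ followed by one step. By (1), its length is congruent to $1$ or $-1$, respectively. A cycle avoiding $h$ has at most one chord. It is therefore a link, or a chord followed by backward steps, and has cost $\pm1$. Cycles of the latter kind also witness (F3).

Now take $k^2$ copies of $B$. From each exit $x$ of copy $n$, add a private path through relays of copy $n$ to the hub of copy $n+1$. Choose its length congruent to $1-\lambda(x)$ if $n=0$, and to $-\lambda(x)$ otherwise. A copy of $B$ can be entered only at its hub. Hence each new cycle passes through every copy exactly once, and has length congruent to 1. Conditions (F1)–(F4) all hold. ∎

## 4 Hubs: Obtaining a Nominal from Finiteness

Fix a finite model of $\varphi$, restricted to the worlds reachable from the initial one. It is $k$-free. From now on we use only that the witnesses of positive loops are closed walks.

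Split the worlds of each copy into two *classes*: the relays and the rest. A *component* is a strongly connected component of the subgraph induced by a class. We first show that some component offers no choice of path lengths. The subset-sum argument is a standard way to obtain divisible cycles; compare [1].

**Lemma 4.1.** There are a hub $s$, with component $K$, and a prime $p\mid k$ such that, for every exit $x\in K$, all paths from $s$ to $x$ in $K$ have the same length modulo $p$.

*Proof.* Assign to each copy $n$ a prime divisor $p_n$ of $k$, using every prime divisor at least $k$ times. Suppose the lemma fails. For each hub of copy $n$, choose an exit in its component and two paths to that exit, within the component, whose lengths differ by a number $\delta$ not divisible by $p_n$.

Form an infinite walk as follows. From a hub, take the first chosen path to its exit. Then use (F4) to reach a hub of the next copy, and repeat. List the successive components of this walk as $K_0,K_1,\dots$, with one entry for each maximal stay. Let $K_a=K_b$, with $a<b$, be the first repetition.

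The components $K_a,\dots,K_{b-1}$ are distinct and are joined cyclically by edges. They cannot all lie in one class, since they would then be a single component. The walk visits the classes in cyclic order and skips only relay classes, so this part of it passes through all copies. Consequently, each copy except possibly that of $K_a$ has a component $K_l$, with $a<l<b$, that is entered at a hub and left at the chosen exit.

In each $K_l$ with $a<l<b$, take a path from the point of entry to the point of departure, using the first chosen path where there is one. In $K_a$, take a path from the entry of $K_b$ to the departure from $K_a$. The result is a cycle. By switching to second chosen paths, we can add any subset sum of the corresponding differences $\delta$ to its length.

There are $k-1$ disjoint groups of these differences, each containing, for every prime $p\mid k$, a difference not divisible by $p$. Each group generates $\mathbb Z_k$. A non-empty subset of $\mathbb Z_k$ that is invariant under adding every member of such a group must be all of $\mathbb Z_k$. So each group strictly enlarges the set of subset sums until that set is $\mathbb Z_k$. Some choice therefore gives a cycle of length divisible by $k$, a contradiction. ∎

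**Lemma 4.2 (Single hub).** There are a hub $h$ and a set $D$ of worlds in its class with the following properties.

- **(H1)** $D$ contains an inner world and contains no hub.
- **(H2)** Every closed walk within the class that meets $D$ and avoids $h$ lies in $D$.
- **(H3)** No path of steps and chords in $D$ between two terminal worlds has cost $\pm1$.

*Proof.* Take $s$, $K$ and $p$ from Lemma 4.1. For an exit $x\in K$, let $\lambda(x)\in\mathbb Z_p$ be the common length of the paths from $s$ to $x$ in $K$.

As usual for flow graphs, $y$ *dominates* $x$ if every path from $s$ to $x$ in $K$ contains $y$. Let $D(y)$ be the set of worlds of $K\setminus\{y\}$ dominated by $y$. Domination is a partial order, so $y'\in D(y)$ implies $D(y')\subsetneq D(y)$.

We claim that every gate in $K$ has a *head*: a world of the gate that dominates all its other worlds. The length of a gate is not divisible by $p$, so it has an edge $x\to y$ with $\lambda(y)\ne\lambda(x)+1$. Every path from $s$ to $x$ must contain $y$, since otherwise it could be extended by this edge. Every world of the gate other than $y$ reaches $x$ while avoiding $y$, and is therefore dominated by $y$. This proves the claim.

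The hub $s$ lies on a gate, which is contained in $K$. Among all heads of gates in $K$, choose $h$ with $|D(h)|$ minimal, and put $D=D(h)$.

Any world of $K$ that reaches $D$ within $K-h$ belongs to $D$. This gives (H2). By minimality, no gate lies in $D$, so every gate meeting $D$ contains $h$. By (F2), a hub in $D$ would lie on two gates which, by their labels, have no other world in common. They cannot both contain $h$. Thus $D$ has no hub. The gate headed by $h$ contains a hub, which must then be $h$, and it contains an inner world, which lies in $D$. This gives (H1).

For (H3), let $x\in D$ be terminal. It lies on a gate, whose hub is $h$, so there is a step from $h$ to $x$. The auxiliary worlds of this step reach $x$ within $K-h$, and hence lie in $D$.

Now let $P$ be a path of steps and chords in $D$ from $x$ to a terminal world $y$. Compare the step from $h$ to $x$ followed by $P$ with the step from $h$ to $y$. Both are paths, because $P$ uses no auxiliary label of a gate. By (1) and (C2), their lengths differ by the cost of $P$ modulo $k$. A path from $s$ to $h$ in $K$ avoids $D$, so it can be prefixed to both. By Lemma 4.1, $p$ divides the cost of $P$. ∎

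## 5 Soundness: Reading a Match off a Finite Model

Fix $h$ and $D$ as in Lemma 4.2. By (H1) and (H2), a link containing an inner world of $D$ either lies in $D$ or is a gate with hub $h$. Likewise, the chord that (F3) provides for a world of $D$ has both ends in $D$.

Extend $\Phi$ to forward auxiliary labels so that each edge of a forward step raises it by 1. A cycle formed by edges of forward steps in $D$ would have length divisible by $k$. These edges therefore form an acyclic digraph, and we can fix a map $\rho\colon D\to\{1,\dots,|D|\}$ that increases along them.

**Definition 5.1 (Circuits and ears).** A *circuit* $C$ is a sequence of links through main worlds $h=w_0,w_1,\dots,w_N=h$, with $w_1,\dots,w_{N-1}\in D$. We put $\rho(w_0)=0$ and $\rho(w_N)=|D|+1$, treating the two roles of $h$ separately.

An *ear* of $C$ is a sequence of at least two links from $w_a$ to $w_b$, with $a<b$, whose intermediate main worlds lie in $D$ and not on $C$. These worlds form its *interior*. Replacing the part of $C$ between $w_a$ and $w_b$ by the ear gives the *switched* circuit $C'$.

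The types on a circuit describe a layout. By (F2), acyclicity and finiteness, every inner world of $D$ and every link in $D$ lies on a circuit. It follows that an inner world of $D$ not on $C$ is in the interior of an ear of $C$: follow a circuit through it in both directions until it meets a main world of $C$.

Different links may share auxiliary worlds. The next lemma allows us to disregard this.

**Lemma 5.2.** Consider a walk composed of chords in $D$ and steps of circuits. Suppose that all its forward steps belong to one circuit, and that it repeats no main world, except that it may end where it starts. Then it is a path or a cycle.

*Proof.* Labels distinguish main worlds, forward auxiliary worlds and backward auxiliary worlds. The forward steps of a circuit share no auxiliary world: this follows from acyclicity and, for its two gates, from their labels. The only backward steps with auxiliary worlds belong to middle links.

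Suppose that two such steps of the walk share an auxiliary world. Their links lead from $x$ to $y$ and from $x'$ to $y'$, where $x\ne x'$ and $y\ne y'$. Splicing the two steps gives a backward step from $y$ to $x'$.

Follow a circuit through the first link, from its first inner world to $y$. Take the spliced step to $x'$. Then follow a circuit through the second link, from $x'$ to its last inner world. This walk is a path. Indeed, the part up to $x$ uses labels of side $S$, with $x$ as its only world in the middle position. The part from $y'$ uses labels of side $T$, with $y'$ as its only world in the position after the middle. Forward middle steps have no auxiliary worlds. The path has cost 1, contradicting (H3). ∎

Every walk constructed in the rest of this section meets the hypotheses of Lemma 5.2.

**Lemma 5.3 (Ears).** Let $x\to y$ be a chord. Suppose that one end is $w_i$ on a circuit $C$, and the other is in the interior of an ear from $w_a$ to $w_b$. Then $i=a$ if $x=w_i$, and $i=b$ if $y=w_i$.

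*Proof.* If $x=w_i$, then $y$ precedes $w_b$ on $C'$. So position $b$ is on side $T$, and $i<b$. Similarly, $y=w_i$ implies $i>a$. Three cases remain to be excluded. Recall that $\mathrm{par}(x)\ne\mathrm{par}(y)$, and that terminal worlds have parity 1.

*Case 1: $a<i<b$.* One of $C,C'$ contains $x$ and the other contains $y$. Go backward along the former from its last inner world to $x$. Take the chord, and go backward along the latter to its first inner world. This path has cost
$$(1-\mathrm{par}(x))+(\mathrm{par}(y)-1)=\pm1,$$
contradicting (H3).

In the other two cases $(a,b)\ne(0,N)$. Going forward along the ear and backward along $C$ gives a cycle of cost $\mathrm{par}(b)-\mathrm{par}(a)$. By (C1) and $k$-freeness,
$$\mathrm{par}(a)\ne\mathrm{par}(b).\tag{2}$$

*Case 2: $x=w_i$ and $i<a$.* Take the chord, go forward along the ear to $w_b$, and go backward along $C$ to $x$. This cycle has cost $\mathrm{par}(b)-\mathrm{par}(x)$, which must be non-zero. With (2), we get $\mathrm{par}(a)=\mathrm{par}(x)\ne\mathrm{par}(y)$.

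Now go forward along $C$ from $w_1$ to $x$ and take the chord. Go backward along the ear to $w_a$, and forward along $C$ to $w_{N-1}$. This path has cost $\mathrm{par}(y)-\mathrm{par}(a)=\pm1$, contradicting (H3).

*Case 3: $y=w_i$ and $i>b$.* Go forward along the ear from $w_a$ to $x$, take the chord, and go backward along $C$ to $w_a$. This cycle has cost $\mathrm{par}(y)-\mathrm{par}(a)$, which must be non-zero. With (2), we get $\mathrm{par}(b)=\mathrm{par}(y)\ne\mathrm{par}(x)$.

Now go forward along $C$ from $w_1$ to $w_b$, and backward along the ear to $x$. Take the chord, and go forward along $C$ to $w_{N-1}$. This path has cost $\mathrm{par}(b)-\mathrm{par}(x)=\pm1$, again contradicting (H3). ∎

Call an interval $[a,b]$ of positions of $C$ *sealed* if every chord between worlds of $C$ with an end strictly between $a$ and $b$ has both ends in $[a,b]$.

**Corollary 5.4.** If $C$ has an ear from $w_a$ to $w_b$, then the interval occupied by the ear is sealed in $C'$, and $[a,b]$ is sealed in $C$.

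*Proof.* The first assertion follows directly from Lemma 5.3. The second is trivial if $b=a+1$. Otherwise the replaced part of $C$ is an ear of $C'$, and we exchange the roles of the two circuits. ∎

A circuit need not contain the chord partners of its own worlds. We overcome this by passing to a minimal interval.

**Lemma 5.5 (Soundness).** If $\varphi$ has a finite model under the simple semantics, then the instance has a match.

*Proof.* A *window* is a sealed interval $[a,b]$ of a circuit that contains both ends of some chord. Its *width* is $\rho(w_b)-\rho(w_a)$.

Windows exist. Take a circuit, a lettered world on it, and the chord provided by (F3). If the other end is not on the circuit, switch to an ear through that end. By Lemma 5.3, the switched circuit contains both ends. The full interval of a circuit is always sealed. Now choose a window $[a,b]$, on a circuit $C$, of minimal width over all circuits.

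*Every lettered $w_i$ with $a<i<b$ is an end of a chord within $[a,b]$.* Suppose that $w_i$ is on side $S$, and take a chord $w_i\to y$ with $y\in D$. If $y$ is on $C$, we are done by sealedness. Otherwise $y$ lies in the interior of an ear. By Lemma 5.3, this ear leads from $w_i$ to some $w_{b'}$.

- If $b'\le b$, the ear occupies a narrower window of $C'$, by Corollary 5.4.
- If $b'>b$, then $[i,b']$ is sealed in $C$, and hence so is $[i,b]=[a,b]\cap[i,b']$. Take any chord within $[a,b]$. Its end on side $T$ is strictly between $i$ and $b'$, so its other end is at a position at least $i$. Thus $[i,b]$ is a narrower window.

Both alternatives contradict minimality. For $w_i$ on side $T$, the ear leads from some $w_{a'}$ to $w_i$. The same argument gives a narrower window: the ear itself if $a'\ge a$, and $[a,i]$ otherwise.

Consider the positions that are ends of chords within $[a,b]$. Read their letters from the middle outwards, obtaining $u$ on side $S$ and $v$ on side $T$. We have $a\le M<b$, and the only letters of the window that may be omitted are those at $a$ and $b$. Since the languages are prefix-closed, $u\in L_S$ and $v\in L_T$. Both words are non-empty.

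*Chords of one colour do not cross.* Suppose that $w_i\to w_j$ and $w_{i'}\to w_{j'}$ have the same colour and $i<i'<j<j'$. Go forward from $w_1$ to $w_i$, take the first chord, and go backward to $w_{i'}$. Then take the second chord and go forward to $w_{N-1}$. This path has cost $\mathrm{par}(j)-\mathrm{par}(i')=\pm1$, contradicting (H3).

Fix a colour $c$. The chords within the window define a relation between the indices of $u|_c$ and those of $v|_c$. It preserves letters, covers both index sets, and has no order-reversing pair. If an index were related to two different indices, it would also be related to every index between them. Two adjacent letters would then be equal, which the definition of an instance excludes. The relation is therefore an order-preserving bijection, and $u|_c=v|_c$. ∎

Lemmas 2.2, 3.3 and 5.5 give the lower bound in the next theorem. The upper bound follows by enumerating finite structures.

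**Theorem 5.6.** Fix $k\ge2$. Under the simple semantics, finite satisfiability is $\Sigma^0_1$-complete for formulae in which every negated loop is $\neg\mathrm{loop}((r^k)^+)$. Hardness holds without converse, with one action, and with one occurrence of the negated loop.

Sections 4 and 5 used $k$-freeness, but did not use simplicity of the witnesses of positive loops. Deleting (F1) from $\varphi$ therefore gives a statement about the ordinary logic.

**Corollary 5.7.** Fix $k\ge2$. Under the walk semantics, it is undecidable whether a converse-free formula with one action and no negated loops has a finite $k$-free model.

## 6 Decidable Neighbours: What the Lower Bound Needs

The following three results are proved in Appendix B. The first shows that undecidability is confined to finite models.

**Theorem 6.1.** Under the simple semantics, every satisfiable LCPDL-formula has a cactus model, and satisfiability over arbitrary models is ExpTime-complete.

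The second extends the theorem of [2] to simple positive loops when the negated loops are of the most basic kind. Together with Theorem 5.6, it proves the main result.

**Proposition 6.2.** Under the simple semantics, finite satisfiability is ExpTime-complete for LCPDL-formulae whose negated loops have the form $\neg\mathrm{loop}(e)$ or $\neg\mathrm{loop}(e^+)$, with $e$ an action.

The third shows that, without converse, forbidding simple cycles is not enough for undecidability.

**Proposition 6.3.** Under the simple semantics, finite satisfiability is decidable for converse-free formulae with arbitrary negated loops and no positive loops.

**Remark 6.4.** Corollary 5.7 has no counterpart for odd cycles. A digraph has no odd cycle exactly when its strongly connected components are bipartite. This can be stated with two fresh complementary propositions, by requiring $\neg\mathrm{loop}((P?\circ r\circ P?\circ r^*)^+)$ everywhere for each of them. Under the walk semantics, satisfiability of one-action $\mathrm{LCPDL}_+$ over finite digraphs without odd cycles is therefore in ExpTime, by Fact 2.1(b).

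## 7 Conclusions

Reading loops as simple cycles preserves cactus models and the complexity of general satisfiability, but makes finite satisfiability undecidable as soon as even cycles can be forbidden. Under this reading, no effectively constructible tree automaton can replace the foldability test of [2], and the size of smallest finite models has no computable bound.

A natural next problem is to classify all sets of forbidden residues modulo $k$. For formulae with positive loops, we have shown that forbidding residue 0 alone gives undecidability for every $k\ge2$, whereas forbidding residue 1 modulo 2 does not.

## References

1. N. Alon, M. Krivelevich. Divisible subdivisions. *J. Graph Theory* 98, 2021.
2. B. J. Bednarczyk, M. Swoboda. Towards finite satisfiability of PDL with loops. arXiv:2610.15632, 2026.
3. B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Inf. Comput.* 85, 1990.
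4. R. Danecki. Propositional dynamic logic with strong loop predicate. *MFCS*, 1984.
5. A. Deutsch et al. Graph pattern matching in GQL and SQL/PGQ. *SIGMOD*, 2022.
6. D. Figueira, M. Romero. Conjunctive regular path queries under injective semantics. *PODS*, 2023. arXiv:2304.06232.
7. M. J. Fischer, R. E. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18, 1979.
8. G. Fontaine, F. Mogavero, A. Murano, G. Perelli, L. Sorrentino. Cycle detection in computation tree logic. arXiv:1609.04095, 2016. Journal version: *Inf. Comput.* 262, 2018.
9. R. Goldblatt, M. Jackson. Well-structured program equivalence is highly undecidable. *ACM Trans. Comput. Log.* 13, 2012.
10. S. Göller, M. Lohrey, C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *J. Symb. Log.* 74, 2009.
11. V. Gutiérrez-Basulto, A. Gutowski, Y. Ibáñez-García, F. Murlak. Finite entailment of UCRPQs over ALC ontologies. *KR*, 2022.
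12. W. McCuaig. Pólya's permanent problem. *Electron. J. Combin.* 11, 2004.
13. A. O. Mendelzon, P. T. Wood. Finding regular simple paths in graph databases. *SIAM J. Comput.* 24, 1995.
14. M. L. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Ann. of Math.* 74, 1961.
15. Y. Nakamura. Undecidability of the emptiness problem of deterministic propositional while programs with graph loop: Hypothesis elimination using loops. arXiv:2504.20415, 2025.
16. T. Neary. Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. *STACS*, 2015.
17. N. Robertson, P. D. Seymour, R. Thomas. Permanents, Pfaffian orientations, and even directed circuits. *Ann. of Math.* 150, 1999.
18. P. Seymour, C. Thomassen. Characterization of even directed graphs. *J. Combin. Theory Ser. B* 42, 1987.

## A Appendix for Section 2 (Proof of Lemma 2.2)

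A *tag system* has an alphabet $\Gamma$, a deletion number $d$, and a production for each letter. For $z\in\Gamma^d$, let $\beta_z$ be the production of the first letter of $z$. The system rewrites $zy$ to $y\beta_z$, and *halts* when its word is shorter than $d$. Whether a given system halts on a given word $y_0$ is $\Sigma^0_1$-complete [14, 16].

Put $A_0=\Gamma$ and $A_1=\{[z]:z\in\Gamma^d\}\cup\{\#\}$. Let $L_S$ and $L_T$ be the sets of prefixes of words in
$$y_0\,\{\beta_z[z]:z\in\Gamma^d\}^*\,\#\qquad\text{and}\qquad\{[z]z:z\in\Gamma^d\}^*\,\#\,\Gamma^{d-1},$$
respectively. If the system deletes $z_1,\dots,z_j$ in its first $j$ steps and reaches $y_j$, then
$$y_0\beta_{z_1}\cdots\beta_{z_j}=z_1\cdots z_j\,y_j.\tag{3}$$
So a halting run gives a match.

Conversely, let $(u,v)$ be a match. The common projection to $A_1$ is non-empty, since $v$ starts with a letter of $A_1$. It has the form $[z_1]\cdots[z_n]$, possibly followed by $\#$. Hence $y_0\beta_{z_1}\cdots\beta_{z_n}$ is a prefix of $u|_0=v|_0$, which is in turn a prefix of $z_1\cdots z_ny$ for some $y$ with $|y|<d$.

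Suppose that the system does not halt. If its first $j\le n$ steps delete $z_1,\dots,z_j$, then (3) shows that $y_j$ is a prefix of $z_{j+1}\cdots z_ny$. Since $|y_j|\ge d$, we get $j<n$, and the next step deletes $z_{j+1}$. Induction reaches $j=n$, a contradiction.

Finally, in both languages, decorate the $i$-th letter of each colour with $i\bmod2$. This preserves regularity, prefix-closure and the existence of a match. It also makes adjacent letters in each projection distinct. ∎

## B Appendix for Section 6

### B.1 Proof of Theorem 6.1

We use the unravelling of [4] and [2, Lem. 3.2]. Start with a copy of the initial world. At each vertex, and for each diamond or positive loop subformula true at its original, attach a fresh copy of a witnessing walk. For a loop, close this copy at the vertex by a back edge. Vertices inherit propositions and self-loops, and moves along self-loops create no new vertices.

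Edges between distinct vertices of this cactus map to edges between distinct worlds. A simple closed walk in the cactus has at most two moves, or runs once around an attached cycle in either direction. In all cases its image is simple. By induction on formulae, each subformula true at a world is true at its copies. The cactus is thus a model.

For the complexity bound, we translate a formula $\psi$ into a formula $\psi^\dagger$ to be read under the walk semantics. For $\sigma\in\{e,\bar e\}$, introduce actions $\sigma_\downarrow$ and $\sigma_\uparrow$, and a proposition $\mathit{Self}_e$. An edge of either new action represents a $\sigma$-move along it and a $\bar\sigma$-move against it. The proposition represents an $e$-self-loop.

In every program, replace $\sigma$ by the union of $\sigma_\downarrow$, $\sigma_\uparrow$, the converses of $\bar\sigma_\downarrow$ and $\bar\sigma_\uparrow$, and $\mathit{Self}_e?$. Inside loops, retain only the *good* words. After the original tests are deleted, a good word is one of the following:

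- the empty word, or a single $\mathit{Self}$ test;
- two new actions, each possibly conversed;
- at least three new actions, all conversed or none conversed, of which exactly one carries $\uparrow$.

Goodness is recognised with a constant number of states. So $\psi^\dagger$ has polynomial size when its programs are given as automata.

Suppose that $\psi$ has a cactus model. Encode tree edges downwards with $\downarrow$, back edges upwards with $\uparrow$, and self-loops by propositions. The good closed walks are exactly the simple ones, so the encoding satisfies $\psi^\dagger$.

Conversely, unravel a model of $\psi^\dagger$. This time create a fresh vertex for every move except the closing move of a loop, and inherit no self-loops. A good word never has exactly one new action, so no self-loop of a new action arises. Decode the result.

The attached loop witnesses are now simple. Every simple closed walk is good, because goodness is preserved by rotating and reversing an attached cycle. Such a walk maps to a good closed walk of the original model. By induction, a subformula $\chi$ holds under the simple semantics at every copy of a world satisfying $\chi^\dagger$.

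Hence $\psi$ and $\psi^\dagger$ are equisatisfiable under their respective semantics, and Fact 2.1(a) applies. The lower bound is inherited from PDL. ∎

### B.2 Proof of Proposition 6.2

The two semantics agree on $\mathrm{loop}(e)$ and $\mathrm{loop}(e^+)$. Since formulae are in negation normal form, a model under the simple semantics is also a model under the walk semantics.

Conversely, take a finite model under the walk semantics. Fix witnesses for all true positive loop subformulae at all worlds, and let $n\ge1$ bound their numbers of moves. Replace each world $x$ by $n$ copies. Put an $e$-edge from every copy of $x$ to every copy of $y$ whenever $(x,y)$ is an $e$-edge.

Every walk projects to the original model. Every fixed witness lifts, from any copy of its starting world, to a simple closed walk: choose a different copy index for the start of each move. By induction, subformulae true at a world hold at its copies under the simple semantics. The two finite satisfiability problems thus coincide, and Fact 2.1(b) applies. ∎

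### B.3 Proof of Proposition 6.3

We show that a finitely satisfiable formula has a finite model of computably bounded treewidth. This suffices: the simple semantics is expressible in monadic second-order logic with edge quantification, whose satisfiability over finite structures of a given bounded treewidth is decidable [3].

**Profiles.** Fix a finite model $\mathfrak A$ and an automaton for each program. The *profile* of a world records the relevant propositions and the subformulae true there. For each diamond or box, it also records the states $q$ for which that modality holds when its automaton starts in $q$.

Regard a cycle as a word over profiles and actions. Call it *bad* if some rotation starts in a profile containing $\neg\mathrm{loop}(\pi)$ and matches $\pi$. Bad words form a regular language. From the formula we can compute a morphism $\mu$ into a finite monoid that recognises it.

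A structure labelled by profiles from $\mathfrak A$ is *correct* if:

1. each edge joins profiles that are joined by an edge of the same action in $\mathfrak A$;
2. no cycle is bad;
3. each recorded state of a diamond $\langle\pi\rangle\chi$ has a witnessing walk ending in a profile containing $\chi$.

By induction, every world of a correct structure satisfies the subformulae in its profile. Condition 1 also ensures that every diamond state with a witnessing walk is recorded.

**A finite tree with back edges.** Unravel $\mathfrak A$ along the paths from its initial world. When an edge leads to a world already on the current path, direct it to the corresponding ancestor, or to the current vertex in the case of a self-loop.

In a tree with such back edges, every cycle is a downward path closed by one back edge. To see this, start at a vertex of least depth on the cycle. The first back edge must lead to the part already traversed, and hence to that starting vertex. Thus each cycle of the unravelling maps to a cycle of $\mathfrak A$, and the unravelling is correct.

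**Redirecting edges.** Process the vertices $w$ from the root downwards. Let $T_w$ be the subtree at $w$. For each diamond state with a witness from $w$, choose a shortest witness, and *protect* the first edge by which it leaves $T_w$, if any.

Group the proper ancestors $x$ of $w$ that receive an edge from $T_w$ by the profile of $x$ and the $\mu$-value of the tree path from $x$ to $w$. Choose a representative of each group. Redirect every unprotected edge leaving $T_w$ to the representative of its target. This preserves Conditions 1 and 2.

For Condition 3, note that $T_w$ can be entered only at $w$. A chosen witness from $w$ is unchanged until it has left $T_w$ and returned to $w$, and at that point a strictly shorter witness remains. By induction on length, all witnessed states at $w$ still have witnesses. The same follows for vertices outside $T_w$.

A witness from another vertex of $T_w$ either stays inside, or first leaves in a state recorded at its old target. That state is also recorded at the new target, where it has a witness. Correctness is therefore preserved.

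After this operation, the number of proper ancestors receiving edges from $T_w$ is at most a constant $c$ computable from the formula. The corresponding sets for previously processed vertices do not grow, since every representative was already a target of an edge from $T_w$.

At the end, assign to $w$ the bag consisting of $w$, its parent, and these ancestors. This is a tree decomposition of width at most $c+1$ of a finite model. ∎
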